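# A NEAR-QUADRATIC SAMPLE COST FOR ORIENTING A BINARY PAIR WITH MIXED PROXIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the proxies that diagnose hidden confounding also reveal which of two variables is the cause? The treatment-anchored diagnostic AO-CES takes the causal order as given. We determine, up to logarithms, the worst-case cost of learning this order for two binary variables with no recorded covariates and no hidden common cause. Each variable has an independent measurement channel, and an unknown one-to-one code merges the channels into a proxy with at most $d$ values. Under fixed bounds on proxy relevance, association, and average overlap, the order is always identified, and $O(d^2)$ observations recover it. With $d^2/(\log d)^{16}$ observations, every method's worst-case advantage over guessing tends to zero as $d$ grows. Orientation can therefore be much harder than learning the whole observed distribution to fixed accuracy. Separately observed channels, or uniform overlap, reduce the cost to $O(d)$.

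## 1 INTRODUCTION

Anonymous (2027) introduce AO-CES, a diagnostic for hidden confounding between a treatment $T$ and an outcome $Y$. Without recorded covariates, its *treatment anchor* is $A_0=\mathbb E[T\mid W]-\mathbb E[T]$, where $W$ contains proxy measurements. The diagnostic checks whether $A_0$ predicts $Y$ after adjustment for $T$. It requires the order $T\to Y$ as an input, and its application to Fast Causal Inference (FCI) leaves unresolved edges unoriented. We ask how far this restriction can be removed.

Consider a survey recording medication use $T$ and the presence of a symptom $Y$. Medication may change the symptom, or the symptom may prompt medication use. Suppose an unmeasured access factor acts directly only on $T$, while an independent frailty factor acts directly only on $Y$. An earlier administrative code $W$ combines a measurement of each factor. The analyst sees the code but does not know how it was assembled.

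The ideal anchor tolerates this mixing, because a one-to-one recoding preserves conditional expectations. It is thus natural to run the comparison in both directions and keep the direction that fits.

Two questions arise. First, could a population fit both directions exactly? This can happen with continuous proxies. Second, if finite proxies rule out such populations, how much data does the distinction need? A law on $d$ proxy values and two binary variables can be learned to any fixed accuracy from $O(d)$ records. We show that its causal direction can require nearly $d^2$ records, even when the association and both anchors have fixed strength.

### 1.1 Related work and the research gap

Independent changes of causal mechanisms can orient edges across environments (Huang et al., 2020). Guo et al. (2023) obtain identification from exchangeable records under faithfulness, and Reizinger et al. (2024) weaken the required variability. Montagna & Locatello (2026) use a few auxiliary environments under invariance assumptions. Karlsson & Krijthe (2025) test independence of mechanisms to falsify unconfoundedness. Our proxy values act as environments, but they form one finite population and we impose no faithfulness condition. Acharya et al. (2023) study the sample complexity of orientation when interventions are available.

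The closest results describe exact failures of identification. Dirichlet tables have independent mechanisms in both directions (Dawid & Lauritzen, 1993). Geiger & Heckerman (1995) characterize the $2\times2$ examples with positive densities, and Byrne & Dawid (2014) construct examples with constrained odds ratios. Kołodziejek et al. (2025) give density-free characterizations for related rational maps. These results do not quantify how closely a finite population can approach an exception, or how many records reveal the difference. We bound both quantities.

Our lower bound uses moment matching (Lepski et al., 1999). Exact independence restricts us to deterministic product grids with random labels, so the observations follow permutation mixtures. Han & Niles-Weed (2024) compare such mixtures with independent sampling. We instead compare two of them directly, along an area-preserving flow. Our upper bound draws on predictive characterizations of beta laws (Zabell, 1982), covariance evolution in stochastic localization (Eldan, 2013), and the logarithmic growth of Bayesian information (Clarke & Barron, 1990). We prove the estimates we need from these ideas.

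### 1.2 Contributions

For binary variables under Assumptions 1 and 2, we give: (1) a construction showing that no method can reliably orient the pair from $d^2/(\log d)^{16}$ records when $d$ is large **(Theorem 1)**; (2) a Hellinger separation of at least order $d^{-1/2}$ between the directions, yielding a finite-sample valid test that needs $O(d^2)$ records **(Theorem 2)**; (3) an $O(d)$ bound under uniform overlap or separately observed channels **(Corollary 1)**.

## 2 OBSERVED DATA AND CAUSAL INTERPRETATION

### 2.1 Measurements and the question

We observe $n$ independent copies of $(W,T,Y)$, with $W\in\{1,\dots,d\}$ and $T,Y\in\{0,1\}$. Each proxy value has a table
$$q_{ty}(w)=\mathbb P(T=t,Y=y\mid W=w).$$
Throughout, these tables have positive entries on the support of $W$. Write
$$e=\mathbb P(T=1\mid W),\qquad \mu_t=\mathbb P(Y=1\mid T=t,W),$$
$$g=\mathbb P(Y=1\mid W),\qquad \nu_y=\mathbb P(T=1\mid Y=y,W).$$
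The treatment anchor is $e-\mathbb Ee$. Exchanging the two variables gives the reverse anchor $g-\mathbb Eg$.

### 2.2 Conditions for a directional interpretation

**Assumption 1 (Separate channels with unknown recoding).** *In the forward model, the hidden factors $U_T,U_Y$ and all errors are mutually independent, and*
$$T=f_T(U_T,\varepsilon_T),\qquad Y=f_Y(T,U_Y,\varepsilon_Y),$$
$$W_T=s_T(U_T,\eta_T),\qquad W_Y=s_Y(U_Y,\eta_Y),\qquad W=\Pi(W_T,W_Y),$$
*where $\Pi$ is one-to-one. All functions are unknown. The reverse model exchanges the roles of $T$ and $Y$.*

Let $\mathcal F_d$ and $\mathcal R_d$ denote the resulting classes of observed laws. The forward equations are the primitive measurement conditions of Anonymous (2027, Appendix A.6). That paper considers invertible linear mixing, and its invariance argument applies equally to any one-to-one code.

Some restriction on confounding is needed. If $W$ may be a perfect measurement of a hidden common cause, every observed law is compatible with either order.

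**Assumption 2 (Fixed signal and average overlap).** *For a fixed $\kappa>0$,*
$$\operatorname{Var}(e)\ge\kappa,\quad \operatorname{Var}(g)\ge\kappa,\quad |\operatorname{Cov}(T,Y)|\ge\kappa,\quad \mathbb E\Big[\frac1{\min_{t,y}q_{ty}(W)}\Big]\le\frac1\kappa. \tag{1}$$

In the medication example, the code predicts both variables, the variables are associated, and nearly deterministic subgroups are rare. Write $\mathcal F_d(\kappa)$ and $\mathcal R_d(\kappa)$ for the subclasses satisfying Equation (1).

## 3 USING THE PROXY IN BOTH DIRECTIONS

### 3.1 Why can a proxy reveal the order?

Let $\Sigma$ be the covariance matrix of $(T,Y)$, and let $\Gamma$ be that of $(e,g)$.

**Proposition 1 (Observable restrictions).** *Every forward law satisfies $e\perp(\mu_0,\mu_1)$. This independence implies*
$$\Gamma_{12}=\frac{\Gamma_{11}}{\Sigma_{11}}\Sigma_{12}. \tag{2}$$
*Conversely, the independence implies a forward representation if distinct proxy values have distinct tables. The reverse statements use $g\perp(\nu_0,\nu_1)$ and $\Gamma_{12}=\Gamma_{22}\Sigma_{12}/\Sigma_{22}$.*

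Equation (2) is the AO-CES outcome null for the identity transformation. Under a forward law, the corresponding *reverse* moment is
$$\mathbb E[\{T-\mathbb E[T\mid Y]\}g]=\Sigma_{12}\Big(\frac{\Gamma_{11}}{\Sigma_{11}}-\frac{\Gamma_{22}}{\Sigma_{22}}\Big).$$
The two linear comparisons therefore orient an associated pair whenever the proxy explains different fractions of the two variances. The difficult populations make these fractions agree, and imitate the finer restrictions as well.

### 3.2 A population that nearly fits both orders

For $z=(u,v)\in\mathbb R^2$, put
$$\mathcal Z(z)=1+\mathrm e^u+\mathrm e^v+2\mathrm e^{u+v},\qquad q_{ty}(z)=\frac{2^{ty}\mathrm e^{tu+yv}}{\mathcal Z(z)},\qquad f(z)=\frac{\mathrm e^{2(u+v)}}{\mathcal Z(z)^4}. \tag{3}$$
Every table has odds ratio two. Define
$$F(v)=\log\frac{1+2\mathrm e^v}{1+\mathrm e^v},\qquad \xi=u+F(v).$$
Then $\xi$ is the log odds of $e$, the pair $(\mu_0,\mu_1)$ depends only on $v$, and
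$$f(z)=\frac{\mathrm e^{2\xi}}{(1+\mathrm e^\xi)^4}\cdot\frac{\mathrm e^{2v-2F(v)}}{(1+\mathrm e^v)^4}. \tag{4}$$
A continuous proxy with density proportional to $f$ thus fits the forward model. By symmetry it also fits the reverse model. This is a fixed-odds-ratio version of the classical Dirichlet exception.

Our finite population places weights proportional to $f$ on a square grid in $(\xi,v)$. Equation (4) makes it exactly forward, and exchanging $T$ and $Y$ makes it exactly reverse. The two populations differ in the arrangement of their grid points, whose spacing is about $d^{-1/2}$ up to a logarithm.

## 4 THE SAMPLE COST OF AN UNKNOWN ORDER

### 4.1 A limit for every procedure

A test $\phi\in[0,1]$ gives the probability of reporting $T\to Y$ from the sample.

**Theorem 1 (Near-quadratic lower bound).** *There are universal constants $\kappa_0,d_0,C>0$ with the following property. If $0<\kappa\le\kappa_0$, $d\ge d_0$, and $n\le d^2/(\log d)^{16}$, then every test satisfies*
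$$\inf_{P\in\mathcal F_d(\kappa)}\mathbb E_P\phi\le\sup_{P'\in\mathcal R_d(\kappa)}\mathbb E_{P'}\phi+\frac{C(\log d)^2}{d}. \tag{5}$$

The bound holds even if the analyst knows both candidate populations up to relabeling of $W$. Their hidden factors are measured without noise.

The proof moves the forward grid to a symmetric grid by a shear, which it splits into small area-preserving motions. Within a small region, a test that ignores labels responds almost like a symmetric polynomial. The response of that polynomial to such a motion is a lattice sum of a divergence, and Poisson summation makes it negligible. Appendix B gives the proof.

### 4.2 A test with the same polynomial cost

Write $\mathrm H^2(P,P')=\sum_x\{\sqrt{P(x)}-\sqrt{P'(x)}\}^2$ for squared Hellinger distance, and let $\widehat P$ be the empirical law. At level $\alpha\in(0,1/2)$, define
$$\phi_\alpha=\mathbf 1\Big\{\inf_{P'\in\mathcal R_d}\mathrm H^2(\widehat P,P')>\frac{4d}{\alpha n}\Big\}. \tag{6}$$

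**Theorem 2 (Separation of the directions).** *For every $\kappa>0$ there is $c_\kappa>0$ such that, for all $d$,*
$$\mathrm H^2(P,P')\ge\frac{c_\kappa}{d}\qquad\text{whenever }P\in\mathcal F_d(\kappa),\ P'\in\mathcal R_d. \tag{7}$$
*The test $\phi_\alpha$ has level $\alpha$ on $\mathcal R_d$ at every sample size. Its power on $\mathcal F_d(\kappa)$ is at least $1-\alpha$ when $n>16d^2/(\alpha c_\kappa)$.*

The proof applies Equation (2) to many reweighted populations. If a forward law is within distance $\epsilon$ of a reverse law, both anchor identities nearly hold in most of these populations. This forces the tables to vary in two dimensions down to resolution $\epsilon$, which requires at least order $\epsilon^{-2}$ proxy values. Appendix C makes this argument precise.

Let $n^*(d,\kappa)$ be the smallest sample size allowing orientation with error at most $1/3$ throughout $\mathcal F_d(\kappa)\cup\mathcal R_d(\kappa)$. For $\kappa\le\kappa_0$ and large $d$, the theorems give
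$$\frac{d^2}{(\log d)^{16}}\le n^*(d,\kappa)\le C_\kappa d^2. \tag{8}$$
The power of $d$ in Equation (7) is also optimal, since a polynomially larger separation would let Equation (6) contradict Theorem 1.

### 4.3 When a linear sample size suffices

**Corollary 1 (Two easier settings).** *Under Assumptions 1 and 2, $O(d)$ records suffice for orientation at any fixed error probability in either of these cases: (a) $W_T$ and $W_Y$ are observed separately, with their roles known; (b) $e,g\in[\zeta,1-\zeta]$ almost surely for a fixed $\zeta>0$. The constants may depend on $\kappa$, the error probability, and $\zeta$.*

Thus the near-quadratic cost needs both an unknown code and some rare subgroups with extreme probabilities. Mild tails are enough: the limiting propensity in our example has a Beta$(2,2)$ distribution.

## 5 APPLICATION: ADDING DIRECTIONS TO FCI

Given only an associated pair $(T,Y)$, FCI leaves both endpoints unresolved. Suppose a further step uses $W$ to report $T\to Y$, and may abstain. If its wrong-orientation probability is at most $\alpha$ on $\mathcal R_d(\kappa)$, then under Theorem 1's conditions its worst-case detection probability on $\mathcal F_d(\kappa)$ is at most $\alpha+o(1)$. This covers every choice of anchor transformations, learned features, bias correction, and sample split.

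With a sufficiently large multiple of $d^2$ records, Equation (6) and its mirror image orient the pair throughout both classes. Reading a rejection as an arrow requires Assumption 1. Without it, hidden confounding could also explain the rejection.

## 6 DISCUSSION AND LIMITATIONS

For binary variables and finite proxies satisfying Assumption 2, the separate-channel model behind AO-CES already determines the causal order. Supplying that order can nevertheless replace a large amount of data: inferring it may take nearly $d$ records *per proxy value*.

Our bounds concern the worst case. A population with a substantial reverse anchor moment is much easier. We have not closed the logarithmic gap, and the lower bound is asymptotic, with no numerical implication for the simulations of Anonymous (2027). We also give no efficient algorithm for the minimization in Equation (6). Nonbinary variables, recorded covariates, and approximately independent channels remain outside the results.

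## A NOTATION AND SUPPORTING ARGUMENTS

Positive constants $c,C$ may change between lines. They are universal in Appendix B and depend only on $\kappa$ in Appendices C.1–C.5. Symbols introduced in an appendix are local to it. Unmarked vector and matrix norms are Euclidean.

### A.1 Proof of the observable restrictions

The two independent blocks in Assumption 1 remain independent given $(W_T,W_Y)$. Hence
$$e=\mathbb P(T=1\mid W_T),\qquad \mu_t=\mathbb P\{f_Y(t,U_Y,\varepsilon_Y)=1\mid W_Y\},$$
which proves $e\perp(\mu_0,\mu_1)$. Since $g=\mu_0+e(\mu_1-\mu_0)$, independence gives
$$\Gamma_{12}=\Gamma_{11}\mathbb E[\mu_1-\mu_0],\qquad \Sigma_{12}=\Sigma_{11}\mathbb E[\mu_1-\mu_0]. \tag{A.1}$$
Equation (2) follows. For the converse, take $U_T=W_T=e$ and $U_Y=W_Y=(\mu_0,\mu_1)$, and generate $T,Y$ using independent uniform errors. Distinct tables make $W$ a one-to-one function of these channels. □

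### A.2 Learning the observed law

Summing over cells with $P(x)>0$ gives
$$\mathbb E\,\mathrm H^2(\widehat P,P)\le\sum_x\frac{\operatorname{Var}\{\widehat P(x)\}}{P(x)}\le\frac{4d}{n}. \tag{A.2}$$
Thus $\mathrm H^2(\widehat P,P)\le4d/(\alpha n)$ with probability at least $1-\alpha$. This proves the level claim in Theorem 2. Its power claim follows from Equation (7) and the triangle inequality.

For Corollary 1(a), a reverse law has $Y\perp W_T$. A forward law satisfying Equation (1) instead has
$$\operatorname{Var}(\mathbb E[Y\mid W_T])=(\mathbb E[\mu_1-\mu_0])^2\operatorname{Var}(e)\ge16\kappa^3.$$
Its $(W_T,Y)$ distribution is therefore at $\ell_1$ distance at least $32\kappa^3$ from the product of its margins. By Equation (A.2), $O(d)$ records estimate that distance to the required accuracy.

## B PROOF OF THE LOWER BOUND

### B.1 The two populations

Take $d$ large and set
$$L=\log d,\quad R=10L,\quad M=\lfloor(\sqrt d-1)/2\rfloor,\quad h=R/M,\quad \Lambda=h\{-M,\dots,M\}^2.$$
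Then $|\Lambda|\le d$ and $h\asymp L/\sqrt d$. For $\tau\in[0,1]$, define the shear
$$\Phi_\tau(a_1,a_2)=(a_1-\tau F(a_2),a_2).$$
It has Jacobian one and moves points by at most $\log2$.

Let $P$ give label $a\in\Lambda$ a weight proportional to $f(\Phi_1(a))$ and the table $q(\Phi_1(a))$. The tables are distinct, so Equation (4) and Proposition 1 show that $P$ is forward. Exchanging $T,Y$ gives a reverse law $P'$.

Equation (3) implies
$$f(z)\le\mathrm e^{-2(|u|+|v|)},\qquad \min_{t,y}q_{ty}(z)\ge\tfrac15\mathrm e^{-|u|-|v|}. \tag{B.1}$$
By dominated convergence, $S=h^2\sum_af(\Phi_1(a))$ tends to $\int f>0$. The four quantities in Equation (1) also tend to their values in the continuous population. There, $e$ and $g$ are nonconstant, the inverse moment is finite, and $\mu_1>\mu_0$ gives positive covariance by Equation (A.1). Thus $P,P'$ satisfy Equation (1) for a universal $\kappa_0$ and all large $d$.

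### B.2 Reduction to unlabeled counts

It suffices to treat $n=\lfloor d^2/L^{16}\rfloor$. Put $\bar n=2n/S$. At each point $z_a=\Phi_\tau(a)$, independently generate four Poisson counts with means
$$\lambda_{ty}(z_a)=\bar n h^2f(z_a)q_{ty}(z_a).$$
Let $\mathsf Q_\tau$ be the law of the *multiset* of these count tables. We will prove
$$\operatorname{TV}(\mathsf Q_1,\mathsf Q_0)\le CL^2/d. \tag{B.2}$$

This implies Theorem 1. Symmetry in $(u,v)$ makes $\mathsf Q_0$ invariant under transposing every count table. Hence $\mathsf Q_1$ is within $CL^2/d$ of its own transpose. Assign the tables distinct, uniformly random labels in $\{1,\dots,d\}$, order the records randomly, and keep the first $n$. The total count is Poisson$(2n)$, so this succeeds with probability at least $1-2/n$. On success, it produces an i.i.d. sample from a random relabeling of $P$, or of $P'$ in the transposed experiment. All relabelings remain in their respective classes. Averaging any test over them proves Equation (5).

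### B.3 Gradients of symmetric polynomials

**Lemma B.1.** *Let $\Theta(y_1,\dots,y_B)$ be a polynomial of total degree at most $K$, symmetric in the points $y_a\in\mathbb R^2$, whose coefficients are bounded by $C_0$. At any fixed configuration in $([-1,1]^2)^B$, there is a bivariate polynomial $p$ of degree at most $K$ such that*
$$\nabla_a\Theta=\nabla p(y_a)\quad\text{for every }a.$$
*The absolute coefficients of $p$ sum to at most $C_0(K+1)^{2K}K!\,KB^K$.*

*Proof.* Apart from a constant, $\Theta$ is a combination of at most $(K+1)^{2K}$ sums
$$\sum_{a_1,\dots,a_j\text{ distinct}}\ \prod_{i=1}^j y_{a_i}^{\iota_i},$$
with coefficients bounded by $C_0$. Here the $\iota_i$ are nonzero exponent pairs of combined degree at most $K$. Write $s_\iota=\sum_a y_a^\iota$. Inclusion–exclusion expresses the displayed sum as
$$\sum_{\pi\in\mathfrak S_j}\operatorname{sgn}(\pi)\prod_{\text{cycles }\mathcal C\text{ of }\pi}s_{\sum_{i\in\mathcal C}\iota_i}.$$
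Thus $\Theta$ is a constant plus a polynomial $\Xi((s_\iota))$ of degree at most $K$, with absolute coefficient sum at most $C_0(K+1)^{2K}K!$. Take $p(y)=\sum_\iota(\partial_\iota\Xi)y^\iota$, evaluating the derivatives at the fixed configuration. The chain rule and $|s_\iota|\le B$ prove both claims. □

### B.4 The shear is nearly invisible

Fix a function of the multiset bounded by one in absolute value. Let $\Theta((z_a)_{a\in\Lambda})$ be its expectation at arbitrary point positions. This function is symmetric in the points. Its derivative in any Poisson mean is bounded by two, and $\nabla\log\lambda_{ty}$ is bounded. Therefore
$$|\nabla_a\Theta|\le C\bar nh^2f(z_a)\le Cd f(z_a). \tag{B.3}$$

**Localizing the motion.** Put $\Psi(u,v)=\int_0^vF(t)\,dt$ and $\nabla^\perp=(-\partial_v,\partial_u)$. The shear has velocity $\nabla^\perp\Psi$. Set
$$\ell=hL^2,\qquad r=\ell L,\qquad K=\lceil5L\rceil.$$
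Let $\gamma$ be the $N(0,\ell^2I_2)$ density, and define
$$V_x(z)=\nabla_z^\perp\{\Psi(z)\gamma(z-x)\}.$$
Each $V_x$ has zero divergence, and $\int V_x\,dx=\nabla^\perp\Psi$. Along $z_a=\Phi_\tau(a)$,
$$\frac{d\Theta}{d\tau}=\int J(x)\,dx,\qquad J(x)=\sum_{a\in\Lambda}V_x(z_a)\cdot\nabla_a\Theta. \tag{B.4}$$
The functions $F,F'$ are holomorphic and bounded on $|\operatorname{Im}v|\le1$. For real $z$, complex $z'$ with $|z'-z|\le\ell$, and $s=|z-x|/\ell$, we consequently have
$$|V_x(z')|\le C(1+|z|)\ell^{-3}\mathrm e^{-s^2/3}. \tag{B.5}$$

**Distant centers.** Consider $|x|_\infty>R/2$. If $|z_a|_\infty>R/4$, Equations (B.1) and (B.3) give $|\nabla_a\Theta|\le Cd^{-4}$. Also $\int|V_x(z_a)|\,dx\le CL/\ell\le C\sqrt d$. These points contribute $O(d^{-5/2})$ in total. For every other point, integration over the distant centers gains a factor $\exp(-cR^2/\ell^2)$. The whole region therefore contributes $O(1/d)$ to Equation (B.4).

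**Polynomial approximation near a center.** Now fix $|x|_\infty\le R/2$. Let
$$I=\{a\in h\mathbb Z^2:|\Phi_\tau(a)-x|\le r\}.$$
For large $d$, this set lies in $\Lambda$. Its size is $B\le Cr^2/h^2=CL^6$. By Equations (B.3) and (B.5), points outside $I$ contribute at most $d^C\mathrm e^{-L^2/3}$ to $J(x)$.

Hold those other positions fixed, and write $y_a=(z_a-x)/r$ for $a\in I$. Allow every coordinate of every $y_a$ to be complex with modulus at most four. Since $\mathcal Z$ is a positive combination of exponentials, $\lambda_{ty}(z_a)=\lambda_{ty}(x)\exp(O(r))$, uniformly in $x$. Hence
$$|\lambda_{ty}(z_a)|-\operatorname{Re}\lambda_{ty}(z_a)\le C\bar nh^2r^2.$$
For complex $\lambda$,
$$\sum_{k\ge0}|\mathrm e^{-\lambda}\lambda^k/k!|=\mathrm e^{|\lambda|-\operatorname{Re}\lambda}.$$
The Poisson series therefore extends $\Theta$ holomorphically to this polydisc, with
$$|\Theta|\le\exp(CB\bar nh^2r^2)\le\exp(C\bar nr^4)\le C_0. \tag{B.6}$$
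The last step uses $r\asymp L^4/\sqrt d$ and the choice of $n$.

By Cauchy's estimate, the homogeneous term of degree $k$ is bounded by $C_02^{-k}$ on the polydisc of radius two. Truncation at total degree $K$ thus changes each first derivative on the unit polydisc by at most $C2^{-K}$. The resulting change in $J(x)$ is at most
$$CBL\ell^{-3}r^{-1}2^{-K}\le C/d.$$
The Taylor polynomial is symmetric and has coefficients bounded by $C_0$. Apply Lemma B.1 at the current configuration, and put $\widetilde p(z)=p((z-x)/r)$. The absolute coefficients of $p$ sum to at most $\exp(CL\log L)$, and
$$J(x)=\sum_{a\in I}G(\Phi_\tau(a))+O(1/d),\qquad G=V_x\cdot\nabla\widetilde p=\operatorname{div}(\widetilde pV_x). \tag{B.7}$$

**Cancellation on the lattice.** With $z,z',s$ as in Equation (B.5),
$$|\nabla\widetilde p(z')|\le\mathrm e^{CL\log L}(2+s/L)^K\le\mathrm e^{CL\log L+3s}.$$
It follows that
$$|G(z')|\le\exp(CL\log L-s^2/4). \tag{B.8}$$
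Extending the sum in Equation (B.7) to all of $h\mathbb Z^2$ changes it by at most $\mathrm e^{-cL^2}$, since every added point has $s>L$.

Because $G$ is the divergence of a rapidly decaying field and $\Phi_\tau$ preserves area, $\int G\circ\Phi_\tau=0$. For a sufficiently small universal $c$, an imaginary shift of length $c\ell$ changes $\Phi_\tau$ by at most $\ell$. Shifting the Fourier integral and using Equation (B.8) gives
$$\big|\widehat{G\circ\Phi_\tau}(2\pi k/h)\big|\le\exp(CL\log L-cL^2|k|),\qquad k\in\mathbb Z^2\setminus\{0\}.$$
Poisson summation now yields
$$\Big|\sum_{a\in h\mathbb Z^2}G(\Phi_\tau(a))\Big|\le h^{-2}\sum_{k\ne0}\exp(CL\log L-cL^2|k|)\le C/d.$$
Thus $|J(x)|\le C/d$ on a square of area $R^2$. All bounds are uniform in $\tau$ and the test function. Integrating Equation (B.4) over $\tau$ proves Equation (B.2), and hence Theorem 1. □

## C PROOF OF SEPARATION

Let $P\in\mathcal F_d(\kappa)$ and $P'\in\mathcal R_d$ satisfy $\mathrm H(P,P')\le\epsilon$, where $\epsilon>0$. We show that $d\ge c/\epsilon^2$. We may assume that $\epsilon$ is below any fixed constant depending on $\kappa$. Primes refer to $P'$. Tables at zero-probability labels may be chosen arbitrarily.

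### C.1 Reweighting to a positive association

After replacing $Y$ by $1-Y$ if necessary, assume $\operatorname{Cov}(T,Y)\ge\kappa$. Define
$$\psi(q)=(\det q)_+\prod_{t,y}q_{ty}.$$
Since $\det q=e(1-e)(\mu_1-\mu_0)$, the weight $\psi^2$ equals $\{e(1-e)\}^6$ times a function of $(\mu_0,\mu_1)$. It factors similarly in the reverse coordinates. Reweighting each law by its own $\psi^2$ therefore preserves its independence restriction.

Equation (A.1) gives $\mathbb E[\mu_1-\mu_0]\ge4\kappa$, so $\mathbb P(\mu_1-\mu_0\ge2\kappa)\ge2\kappa$. Also $\mathbb P(\min q<\kappa^2)\le\kappa$. Together these imply $\mathbb E\psi^2\ge c$.

For a square-root vector $x=\sqrt{P(w,\cdot,\cdot)}$, unnormalized reweighting is the map $x\mapsto\psi(x^2/|x|^2)x$, with coordinatewise squaring. This map is homogeneous of degree one and Lipschitz on the unit sphere, hence globally Lipschitz. The reverse normalizer is therefore positive for small $\epsilon$, and the normalized laws are at distance at most $C\epsilon$.

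The variance of $e$ also stays bounded below. For an independent copy $\widetilde q$, with propensity $\widetilde e$, Equation (1) gives
$$\mathbb E[(e-\widetilde e)^2;\ \min q,\min\widetilde q\ge\kappa^2/2]\ge2\kappa-\kappa.$$
The new marginal law of $e$ has weight proportional to $\{e(1-e)\}^6$, and both copies of this weight are bounded below on the displayed event.

Rename the reweighted laws $P,P'$ and enlarge $\epsilon$ by a constant factor. They retain their respective independences and satisfy
$$\mathrm H(P,P')\le\epsilon,\qquad \operatorname{Var}(e)\ge c,\qquad \mathbb E[1/\psi]\le C. \tag{C.1}$$

### C.2 Repeated records from one proxy value

As a proof device, draw $W$ once and then draw $X_k=(T_k,Y_k)$ independently from its table. Let $\mathcal G_k$ be generated by the first $k$ pairs, without revealing $W$. Every finite history has positive probability under both laws. Bars denote conditional means given $\mathcal G_k$, and we put
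$$\Sigma_k=\operatorname{Cov}(X_{k+1}\mid\mathcal G_k),\qquad \Gamma_k=\operatorname{Cov}((e,g)\mid\mathcal G_k).$$

The likelihood factors in either set of mechanism coordinates. Each posterior thus retains its law's independence restriction. Moreover, the posterior of $e$ under $P$ depends only on the $T$ history, and that of $g'$ under $P'$ depends only on the $Y$ history. Define
$$a_k=\Gamma_{k,11}/\Sigma_{k,11},\qquad b_k=\Gamma'_{k,22}/\Sigma'_{k,22}.$$
Both lie in $[0,1]$. Proposition 1 gives
$$\Gamma_{k,12}=a_k\Sigma_{k,12},\qquad \Gamma'_{k,12}=b_k\Sigma'_{k,12}. \tag{C.2}$$

We also need an exact recursion. Suppress $k$, and use a superscript $(t)$ for the update after observing $T=t$. Bayes' rule gives $\bar e^{(t)}=\bar e+a(t-\bar e)$. Observing $(1,0)$ or $(0,1)$ gives the same posterior, so
$$\bar e^{(1)}(1-a^{(1)})=\bar e^{(0)}+(1-\bar e^{(0)})a^{(0)}.$$
With $s=a^{(1)}-a^{(0)}$, this reads $a=(1+a)a^{(0)}+\bar e^{(1)}s$. Consequently,
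$$a_{k+1}=\frac{a_k}{1+a_k}+s_k(T_{k+1}-\bar e_k+r_k),\qquad r_k=\frac{a_k(2\bar e_k-1)}{1+a_k}. \tag{C.3}$$
The same calculation under $P'$ gives
$$b_{k+1}=\frac{b_k}{1+b_k}+s'_k(Y_{k+1}-\bar g'_k+r'_k),\qquad |r'_k|\le b_k. \tag{C.4}$$
These identities hold at every history, and their coefficients are $\mathcal G_k$-measurable. Unprimed probabilities below refer to the experiment under $P$.

### C.3 Comparing the posteriors

Put $\eta_k=\{(k+1)\epsilon^2\}^{1/16}$. Call a history of length $k$ *close* if
$$\begin{aligned}
|\Sigma_k-\Sigma'_k|&\le C_1\eta_k^2,&\qquad (k+1)|\Gamma_k-\Gamma'_k|&\le C_1\eta_k,\\
(k+1)|\Gamma_k|&\le C_1/\eta_k,& \sqrt{k+1}\,|\bar g_k-\bar g'_k|&\le C_1.
\end{aligned} \tag{C.5}$$

**Lemma C.1.** *For a suitable $C_1$, whenever $\eta_N$ is sufficiently small, the observed histories through time $N+1$ are all close with probability at least $1-C\eta_N$.*

*Proof.* Fix a power of two $m\le N+2$, and consider $m\le k+1<2m$. Set $\delta=\sqrt{2m}\,\epsilon$. Let $\mathsf P,\mathsf P'$ be the laws of $(W,X_1,\dots,X_{2m})$, and let $p,p'$ be their $W$ margins. The identity
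$$\mathrm H^2(P,P')=\mathrm H^2(p,p')+\sum_w\sqrt{p(w)p'(w)}\,\mathrm H^2(q(w),q'(w))$$
and subadditivity of $\mathrm H^2$ on products imply
$$\operatorname{TV}(\mathsf P,\mathsf P')\le\delta,\qquad \sum_w\min\{p(w),p'(w)\}|q(w)-q'(w)|^2\le C\epsilon^2. \tag{C.6}$$

Let $\widehat x$ be the mean of the first $m-1$ pairs, or zero if $m=1$. Define
$$Z=\sqrt m\{(e,g)-\widehat x\},\qquad Z'=\sqrt m\{(e',g')-\widehat x\}.$$
Fourth-moment bounds for Bernoulli averages give $\mathbb E|Z|^4+\mathbb E'|Z'|^4\le C$.

Consider pairs $(\varphi,\varphi')$ consisting of the same monomial of degree at most two in $Z$ and $Z'$. Include also the four pairs $(q_{ty},q'_{ty})$. For each pair,
$$\|\varphi\mathsf P-\varphi'\mathsf P'\|_1\le C\sqrt\delta. \tag{C.7}$$
Indeed, on the common measure $\min(\mathsf P,\mathsf P')$, Cauchy–Schwarz and Equation (C.6) bound the integral of $|\varphi-\varphi'|$ by $C\delta$. Each remaining measure has mass at most $\delta$, and contributes at most $C\sqrt\delta$ by the fourth-moment bound.

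Let $L_k=d\mathsf P'/d\mathsf P$ on $\mathcal G_k$. The process
$$\mathbb E[\varphi\mid\mathcal G_k]-L_k\mathbb E'[\varphi'\mid\mathcal G_k]$$
is a $\mathsf P$-martingale whose $L^1$ norm is bounded by Equation (C.7). By Doob's inequality, outside an event of probability $C\delta^{1/8}$, all these processes stay within $\delta^{1/4}$ of zero, and
$$\mathbb E[1+|Z|^2\mid\mathcal G_k]\le\delta^{-1/8}$$
throughout the block. The constant monomial gives $|L_k-1|\le\delta^{1/4}\le1/2$. Hence
$$|\mathbb E[\varphi\mid\mathcal G_k]-\mathbb E'[\varphi'\mid\mathcal G_k]|\le2\delta^{1/4}\{1+|\mathbb E[\varphi\mid\mathcal G_k]|\}.$$
The cell probabilities give $|\Sigma_k-\Sigma'_k|\le C\delta^{1/4}$. Since $\widehat x$ is $\mathcal G_k$-measurable, the monomials give
$$m|\Gamma_k-\Gamma'_k|\le C\delta^{1/8},\qquad m|\Gamma_k|\le C\delta^{-1/8},\qquad \sqrt m|\bar g_k-\bar g'_k|\le C.$$
These imply Equation (C.5), because $\delta^{1/8}\asymp\eta_k$ within the block. The failure probabilities form a geometric series over $m$, with sum at most $C\eta_N$. □

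### C.4 The posterior variance cannot collapse

Let $k_0=1/a_0$. Equation (C.1) gives $1\le k_0\le C$. Put $\beta_N=\eta_N^{1/10}$.

**Lemma C.2.** *Whenever $\eta_N$ is sufficiently small, there is an event in $\mathcal G_N$ of probability at least $1-C\beta_N$ on which*
$$a_k\ge\frac1{2(k+k_0)}\quad(k\le N),\qquad \operatorname{tr}(\Sigma_N^{-1}\Gamma_N)\ge\frac{2-C\beta_N}{N+k_0}. \tag{C.8}$$

*Proof.* Write $\beta=\beta_N$, and define
$$A_k=(k+k_0)a_k-1,\qquad D_k=(k+k_0)(a_k-b_k).$$
Thus $A_0=0$. Let $\sigma$ be the first time at which any of the following fails:

1. $\mathbb E[1/\psi\mid\mathcal G_k]\le1/\beta$.
2. The current history and all four of its one-step extensions are close.
3. $|A_k|\le1/2$.

Each condition is determined by the current history, so $\sigma$ is a stopping time.

**Bounds before stopping.** Condition 1 and Jensen's inequality give $\mathbb E[\psi\mid\mathcal G_k]\ge\beta$. Since $\psi\le\min q$, every predictive cell has probability at least $\beta$. The predictive law therefore contains the uniform law with mixture weight $4\beta$, giving
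$$\Sigma_k\succeq\beta I_2. \tag{C.9}$$
Also, $\mu_1>\mu_0$ after reweighting, so independence gives
$$\Sigma_{k,12}=\bar e_k(1-\bar e_k)\mathbb E[\mu_1-\mu_0\mid\mathcal G_k]\ge\mathbb E[\det q\mid\mathcal G_k]\ge\beta.$$
At each one-step extension, the conditional mean of $1/\psi$ is at most $\beta^{-2}$. The same bounds therefore hold there with $\beta^2$ in place of $\beta$.

By Doob's inequality, condition 1 ever fails with probability at most $C\beta$. At the first time when condition 1 holds but condition 2 fails, a nonclose history occurs then or one step later with conditional probability at least $\beta$. Lemma C.1 bounds the probability that this first time is at most $N$ by $C\eta_N/\beta\le C\beta$.

Equation (C.2) gives
$$(a_k-b_k)\Sigma'_{k,12}=\Gamma_{k,12}-\Gamma'_{k,12}+a_k(\Sigma'_{k,12}-\Sigma_{k,12}).$$
At a close history with the preceding $\beta^2$ bounds, we have $\Sigma'_{k,12}\ge\beta^2/2$ and $(k+1)a_k\le C/(\eta_k\beta^2)$. Hence, for $k\le N$ and $k<\sigma$,
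$$|D_k|,\ |D_{k+1}|\le\rho_k:=C\eta_k\beta^{-4}. \tag{C.10}$$
Since $\rho_N=C\beta^6$ is small, condition 3 also gives $a_k,b_k\le2/(k+1)$.

**Bounding the random increments.** Put
$$S_k=(k+1+k_0)s_k,\qquad S'_k=(k+1+k_0)s'_k,\qquad Q_k=S_k^2+(S'_k)^2.$$
Subtracting Equations (C.3) and (C.4) gives
$$D_{k+1}=\frac{(k+1+k_0)D_k}{(k+k_0)(1+a_k)(1+b_k)}+S_k(T_{k+1}-\bar e_k+r_k)-S'_k(Y_{k+1}-\bar g'_k+r'_k).$$
For $k<\sigma\wedge N$, its conditional variance is at least $\beta Q_k$, by Equation (C.9). Equations (C.5) and (C.10) bound its drift:
$$|\mathbb E[D_{k+1}\mid\mathcal G_k]-D_k|\le\frac{C\rho_k}{k+1}+C\sqrt{\frac{Q_k}{k+1}}.$$
Using the arithmetic–geometric mean inequality, we obtain
$$\mathbb E[D_{k+1}^2-D_k^2\mid\mathcal G_k]\ge\frac\beta2Q_k-\frac{C\rho_k^2}{\beta(k+1)}.$$
Sum this up to $\sigma\wedge N$. Equation (C.10) bounds $D_{\sigma\wedge N}^2-D_0^2$ by $\rho_N^2$, and $\sum_{k<N}\rho_k^2/(k+1)\le C\rho_N^2$. Therefore
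$$\mathbb E\sum_{k<\sigma\wedge N}Q_k\le C\rho_N^2/\beta^2\le C\beta^{10}. \tag{C.11}$$

**Returning to the variance.** Equation (C.3) can be written as
$$A_{k+1}=\frac{A_k}{1+a_k}+S_k(T_{k+1}-\bar e_k+r_k).$$
By convexity,
$$\mathbb E[A_{k+1}^2\mid\mathcal G_k]\le\Big(\frac{|A_k|+a_k|S_k|}{1+a_k}\Big)^2+\frac{S_k^2}{4}\le A_k^2+Q_k.$$
Equation (C.11) now gives $\mathbb EA_{\sigma\wedge N}^2\le C\beta^{10}$. Markov's inequality controls condition 3. Together with the bounds for conditions 1 and 2, it shows that
$$\mathbb P(\sigma>N,\ |A_N|\le\beta)\ge1-C\beta.$$

On this event, condition 3 gives the first claim in Equation (C.8). The matrix $\Gamma_N-a_N\Sigma_N$ vanishes except in its $(2,2)$ entry. That entry equals
$$(\Gamma_{N,22}-\Gamma'_{N,22})+(b_N-a_N)\Sigma'_{N,22}+a_N(\Sigma'_{N,22}-\Sigma_{N,22}),$$
which has absolute value at most $C\beta^6/(N+1)$. Equation (C.9) therefore gives
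$$\operatorname{tr}(\Sigma_N^{-1}\Gamma_N)\ge2a_N-C\beta^5/(N+1),$$
proving the second claim. □

### C.5 Counting the proxy values

We now bound the information that the next pair reveals about $W$. For $x\ge-1$,
$$(1+x)\log(1+x)-x\ge x^2/2-x^3/6.$$
Writing $\Delta=(e-\bar e_N,g-\bar g_N)^\top$, Cauchy–Schwarz also gives $\chi^2(q\|\bar q_N)\ge\Delta^\top\Sigma_N^{-1}\Delta$. Hence
$$\mathbb E[\operatorname{KL}(q\|\bar q_N)\mid\mathcal G_N]\ge\frac12\operatorname{tr}(\Sigma_N^{-1}\Gamma_N)-\frac{C\,\mathbb E[|q-\bar q_N|^3\mid\mathcal G_N]}{(\min\bar q_N)^2}. \tag{C.12}$$
If $\widehat q_N$ is the empirical table, conditional Jensen gives $\|q-\bar q_N\|_{L^3}\le2\|q-\widehat q_N\|_{L^3}$. Thus $\mathbb E|q-\bar q_N|^3\le C(N+1)^{-3/2}$, a bound that also holds trivially at $N=0$. Jensen's inequality and Equation (C.1) further give
$$\mathbb P\{\min\bar q_N<(N+1)^{-1/8}\}\le C(N+1)^{-1/8}.$$

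Apply Equation (C.12) where Lemma C.2's event holds and $\min\bar q_N\ge(N+1)^{-1/8}$. Elsewhere use nonnegativity of relative entropy. This yields
$$I(W;X_{N+1}\mid\mathcal G_N)\ge\frac1{N+k_0}-\frac{C\beta_N}{N+1}-C(N+1)^{-9/8}. \tag{C.13}$$
Choose $N_*=\lfloor c/\epsilon^2\rfloor$, with $c$ small enough that both lemmas apply for all $N<N_*$. Since $\beta_N=\{(N+1)\epsilon^2\}^{1/160}$, the error terms in Equation (C.13) have bounded sum over this range. The chain rule gives
$$\log d\ge I(W;X_1,\dots,X_{N_*})\ge\log N_*-C.$$
Therefore $d\ge c/\epsilon^2$. This proves Equation (7) and, with Appendix A.2, Theorem 2. □

### C.6 Uniform overlap

Suppose $e\in[\zeta,1-\zeta]$, a property preserved by reweighting. Choose $N$, depending only on $\kappa,\zeta$, large enough that
$$\exp\Big\{-\sum_{k<N}\frac1{2(k+k_0)}\Big\}<\zeta.$$
The event $T_1=\dots=T_N=1$ has probability at least $\zeta^N$. On it,
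$$\zeta\le1-\bar e_N=(1-\bar e_0)\prod_{k<N}(1-a_k).$$
It is therefore disjoint from Lemma C.2's event. Either $\eta_N$ exceeds that lemma's fixed threshold, or $\zeta^N\le C\beta_N$. Both cases give $\epsilon\ge c_{\kappa,\zeta}>0$, independently of $d$. By Appendix A.2, the test in Equation (6) then needs only $O(d)$ records. This proves Corollary 1(b). □
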